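# Unrestricted Generative Transport at a Constant Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-step generator can be trained by matching its score to that of the data at a single Gaussian noise level. The known optimality theory for this criterion needs vanishing noise and a generator that is a smooth embedding. We remove both requirements by slightly perturbing the data and adding a Coulomb repulsion between generated points. For a positive $C^\eta$ density on an unknown connected manifold of dimension $d\ge3$, every sufficiently accurate minimizer attains the minimax $W_2$ rate $n^{-(\eta+1)/(2\eta+d)}$, up to logarithms. The noise level may be constant, the topology is arbitrary, and the generator may range over all wide ReLU networks with a Gaussian base. We also determine the cost of large noise. If the loss at level $\sigma$ is known to accuracy $(1+\sigma^2k)^{-k}$, with $k$ below the statistical resolution, then the best achievable error is $k^{-(\eta+1)}$, up to logarithms.

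## 1 Introduction

Diffusion models learn scores over a continuum of noise levels. On an unknown manifold they attain the minimax $W_1$ rate up to logarithms, provided that the smallest level tends to zero and the score class is limited in size or smoothness (Tang and Yang, 2024; Fu et al., 2026; Bonis et al., 2026). Optimal rates for adversarial training likewise rest on a restricted generator class (Stéphanovitch et al., 2024).

Tian and Shen (2026) showed that one noise level can suffice. Their method, MAGT, computes the smoothed score of a transport from latent anchors and inserts it into a denoising loss. They obtain the minimax $W_2$ rate for $\eta>2$ at the level $\sigma\asymp n^{-1/(2\eta+d)}$. Their estimator is a spline transport, localized by a pilot and defined on a known latent manifold diffeomorphic to the support.

Their synthetic and tabular experiments use ReLU networks, a Gaussian base, and noise of order one, and they leave unrestricted networks and noncompact bases open. There are apparent obstacles in that setting. A rich network can memorize the sample. A Gaussian base cannot be mapped diffeomorphically onto a closed manifold. Gaussian deconvolution at a fixed level has only logarithmic rates (Dedecker and Michel, 2013).

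We show that single-level training is nevertheless nearly minimax in this setting once one pairwise term is added to the loss. The term depends only on the generated law. The paper makes four contributions.

1. **Methodology.** We combine the finite-anchor denoising loss with the Coulomb energy of the intrinsic dimension. The objective involves no chart, pilot, or derivative of the transport.

2. **Theory.** Its near-minimizers attain the minimax rate up to logarithms, for every $\eta>0$ and every noise level between a multiple of $n^{-1/(2\eta+d)}\sqrt{\log n}$ and a constant (Theorem 2). No upper bound is placed on the size of the transport class.

3. **The cost of noise.** We give matching bounds, up to logarithms, on the error attainable from an approximately known loss (Theorem 3). The lower bound covers every architecture and penalty, and it applies to the original MAGT loss.

4. **Computation.** The same rate is attained by a convex program: minimize the Coulomb energy subject to moment constraints (Corollary 1).

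Section 2 defines the objective, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplement.

## 2 Single-level training with repulsion

### 2.1 Perturbation and tuning

Let $X_1,\dots,X_n$ be independent draws from $P^*$, with empirical law $P_n$. The support has dimension $d\ge3$ and lies in $\frac12\Omega$, where $\Omega=[-1,1]^D$. A transport is a measurable map $h$ into $\Omega$. It generates $P_h=h_\#\pi$ from a base variable $U\sim\pi$.

Given a noise level $\sigma$ and an integer resolution $k$, set
$$
\varepsilon=k^{-(\eta+1)},\qquad a=\varepsilon\log k,\qquad \gamma=\varepsilon^2,\qquad
\Lambda(k)=k\log(1+\sigma^2k),\qquad \lambda=e^{-\Lambda(k)} .
$$
Let $\Theta$ be uniform on $[-a,a]^D$ and $\nu$ uniform on $\Omega$. Training points are drawn from
$$
\bar P_n=(1-\gamma)\,P_n*\Theta+\gamma\nu .
$$
Thus each observation receives a small dequantization noise and, rarely, is replaced by a uniform point.

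### 2.2 Score matching and repulsion

Let $X\sim\bar P_n$ and $Y=X+\sigma Z$, with $Z\sim\mathcal N(0,I_D)$. For a law $Q$ on $\Omega$, define the posterior mean
$$
m_Q(y)=\frac{\int z\,w_y(z)\,dQ(z)}{\int w_y(z)\,dQ(z)},\qquad
w_y(z)=\exp\Big\{\frac{\operatorname{dist}(y,\Omega)^2-|y-z|^2}{2\sigma^2}\Big\}.
$$
Note that $w_y\le1$ on $\Omega$. The score of $Q*\mathcal N(0,\sigma^2I_D)$ is $\{m_Q(y)-y\}/\sigma^2$.

**Training loss.** Let $Q_K$ be the empirical law of $K$ independent draws from $Q$, and let $Q_\infty=Q$. For $Q=P_h$, these draws are the anchors. The loss is
$$
L_{n,K}(h)=\sigma^{-4}\,\mathbb E\,|m_{Q_K}(Y)-X|^2 ,
$$
where the expectation is over $X$, $Z$ and the anchors, given the sample. For $a=\gamma=0$, this is the averaged loss of Tian and Shen with prior anchors, in the additive units $\sigma^2=t/(1-t)$.

**Repulsion.** For a finite signed measure $\mu$, put
$$
\mathcal E(\mu)=\iint\kappa(x-x')\,d\mu(x)\,d\mu(x'),\qquad
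\kappa(z)=(|z|^2+\gamma^2)^{1-d/2}.
$$
The kernel is positive definite, so $\|\mu\|:=\mathcal E(\mu)^{1/2}$ is a Hilbert norm. Our objective is
$$
\mathcal L(h)=L_{n,K}(h)+\lambda\,\mathcal E(P_h). \tag{1}
$$
Two anchors give an unbiased estimate of $\mathcal E(P_h)$.

**The exact loss from finitely many anchors.** The case $K=\infty$ also has an unbiased estimate. Draw anchors $z=h(U)$ and accept each with probability $w_Y(z)$, until two are accepted. These two, $z$ and $z'$, are independent posterior draws, so $\sigma^{-4}\langle z-X,z'-X\rangle$ has mean $L_{n,\infty}(h)$. The expected number of anchors is at most $2\,\mathbb E\exp(2\sqrt D|Z|/\sigma+2D/\sigma^2)$. At a constant noise level this does not depend on $n$.

### 2.3 Comparisons with related criteria

The denoising loss is that of Vincent (2011). Chae et al. (2023) perturb singular data for likelihood training, and Zhang et al. (2022) mix in a background law so that scores detect mixture weights. Coulomb interactions have been used to train generators (Unterthiner et al., 2018) and to bound transport distances (Chafaï et al., 2018; Steinerberger, 2021). Goldfeld et al. (2020) analyze generative modeling with fixed smoothing, with rates in the smoothed metric. Our errors are measured without smoothing.

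Minimizing (1) amounts to selecting a law of least energy among those with the moments of $\bar P_n$. This resembles the maximum-entropy estimator of Barron and Sheu (1991), which needs a known dominating measure. The link between Gaussian mixtures and moments is classical (see Wu and Yang, 2020), as is the use of moments to locate a support (see Pauwels et al., 2021).

## 3 Theory

### 3.1 Model and transport class

Fix $D>d\ge3$ and $\eta,B,r_0,\bar\sigma>0$. Constants depend only on these quantities. We use classical Hölder norms, so at integer orders the top derivatives are Lipschitz.

**Assumption 1 (Regular law).** The support $\mathcal M$ of $P^*$ lies in $\frac12\Omega$. Each $x\in\mathcal M$ is the origin of orthonormal coordinates $(u,v)\in\mathbb R^d\times\mathbb R^{D-d}$ in which $P^*$ agrees on $B(x,r_0)$ with the image of $f(u)\,du$ under $u\mapsto(u,g(u))$. Here $g(0)=0$, $\|g\|_{C^{\eta+1}(\mathbb R^d)}\le B$, $\|f\|_{C^\eta(\mathbb R^d)}\le B$ and $f\ge1/B$.

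For a sufficiently large constant $A$, we work in the range
$$
k\ge A,\qquad n\ge k^{2\eta+d},\qquad \sigma\le\bar\sigma,\qquad \Lambda(k)\ge A\log k. \tag{2}
$$
For large $k$, the last condition holds once $\sigma$ exceeds a constant multiple of $\sqrt{\log k}/k$.

**Assumption 2 (Capacity).** Every law on $\Omega$ with at most $k^A$ atoms is a $W_1$ limit of laws $P_h$ with $h$ in the transport class $\mathcal H$.

Suppose that the first coordinate of $U$ is atomless, as for a Gaussian base of any dimension. A law with $N$ atoms is generated by a step function of that coordinate, and each jump is a limit of differences of two ReLU units (see Yang et al., 2022). Hence Assumption 2 holds for ReLU networks of any depth and any width at least $2k^A$, with outputs clipped to $\Omega$. It also holds for the class of all transports.

### 3.2 General moment–energy transfer

Let $\mathcal V_j$ be the polynomials on $\mathbb R^D$ of degree at most $j$ in each variable. For a law $Q$ on $\Omega$, put
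$$
\Delta(Q)^2=\int\operatorname{dist}(x,\mathcal M)^2\,dQ(x),\qquad
\delta(Q)=\|Q-P^*\|+\Delta(Q).
$$

**Theorem 1 (Moments and energy control Wasserstein error).** Suppose Assumption 1 holds and fix $c_0\in(0,1]$. There is $C$ such that the following holds for $k\ge C$. Let $Q$ and $\widetilde P$ be laws on $\Omega$ with
$$
\Big|\int\Psi\,d(Q-\widetilde P)\Big|\le\varepsilon^2\sup_{2\Omega}|\Psi|\quad\text{for all }\Psi\in\mathcal V_{c_0k},
\qquad
\mathcal E(Q)\le\mathcal E(\widetilde P)+\varepsilon^2. \tag{3}
$$
Then
$$
W_1(Q,P^*)\le(\log k)^C\{\varepsilon+\delta(\widetilde P)\}.
$$
If $\mathcal M$ is connected, the same bound holds for $W_2$.

Moments of degree $k$ alone determine a general law only to accuracy about $1/k$ (Kong and Valiant, 2017). Taking $\widetilde P=P^*$ shows that one scalar inequality on the energy improves this to $k^{-(\eta+1)}$, for every $\eta$. The interpolation inequalities of Stéphanovitch (2024) require both laws to be regular. Here $Q$ is arbitrary and may be discrete.

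### 3.3 Unrestricted transport estimator

**Theorem 2 (Minimax rate up to constant noise).** There are $A$ and $C$ such that the following holds. Suppose Assumptions 1–2 and (2) hold, and let $\lambda^{-2}\le K\le\infty$. With probability at least $1-\varepsilon^2$, every $\widehat h\in\mathcal H$ with $\mathcal L(\widehat h)\le\inf_{\mathcal H}\mathcal L+\lambda^2$ satisfies
$$
W_1(P_{\widehat h},P^*)\le(\log k)^Ck^{-(\eta+1)} .
$$
If $\mathcal M$ is connected, the same bound holds for $W_2$.

In particular, take $k=k_n:=\lfloor n^{1/(2\eta+d)}\rfloor$ and any $\sigma$ with $C\sqrt{\log n}/k_n\le\sigma\le\bar\sigma$. For large $n$, any measurable choice of $\widehat h$ satisfies, uniformly over laws with connected support,
$$
\mathbb E\,W_2(P_{\widehat h},P^*)\le(\log n)^C\,n^{-(\eta+1)/(2\eta+d)} .
$$

The repulsion cannot be dropped. Without it, and with $K=\infty$, the unique minimizing law is $\bar P_n$. At $k=k_n$ its error is of order at least $n^{-1/d}$.

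The result does not conflict with deconvolution lower bounds. In deconvolution each observation is corrupted once, whereas the loss averages over the corruption of a clean sample.

**Corollary 1 (A convex estimator).** Suppose Assumption 1 holds, $k\ge A$ and $n\ge k^{2\eta+d}$. The bounds of Theorem 2 hold for any solution of
$$
\min_Q\ \mathcal E(Q)\quad\text{subject to}\quad\int\Psi\,dQ=\int\Psi\,d\bar P_n\ \text{ for all }\Psi\in\mathcal V_k ,
$$
where $Q$ ranges over laws on $\Omega$. They also hold for a discretization that is a convex quadratic program of size $k^C$.

### 3.4 Noise level and accuracy of the loss

The tolerance $\lambda^2$ in Theorem 2 shrinks quickly as $\sigma$ grows. We now show that this is unavoidable.

A *$\zeta$-rule* fixes $a\in[0,\frac12]$, $\gamma\in[0,1]$ and $K\le\infty$ in advance. It then receives a function $\widetilde L$ with $\sup_h|\widetilde L(h)-L_{n,K}(h)|\le\zeta$ and outputs a law. It has unlimited computation and no other access to the sample. This is an empirical version of the statistical query model (Kearns, 1998).

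Let $\mathfrak R(n,\sigma,\zeta)$ be the smallest worst-case expected $W_2$ error of such a rule. The worst case is over the choice of $\widetilde L$ and over laws with connected support that satisfy Assumption 1.

**Theorem 3 (Noise–accuracy trade-off).** Let $B$ and $1/r_0$ be large enough, and suppose (2) holds with $A$ large enough. For $\zeta=(1+\sigma^2k)^{-k}$,
$$
c\,(\log n)^{-(\eta+1)/d}\,k^{-(\eta+1)}\ \le\ \mathfrak R(n,\sigma,\zeta)\ \le\ (\log k)^C\,k^{-(\eta+1)} .
$$
The lower bound holds also in $W_1$.

A $\zeta$-minimizer of $\widetilde L$ plus a penalty is a $3\zeta$-minimizer of $L_{n,K}$ plus that penalty. Hence no data-independent class and penalty can guarantee a smaller error for all of their $3\zeta$-minimizers.

**Remark on choosing the noise level.** Up to logarithms, the minimax rate requires $k_n\log(1+\sigma^2k_n)$ digits of the loss, and that many suffice. At $\sigma\asymp\sqrt{\log n}/k_n$, the accuracy and the anchor budget are polynomial in $n$. At constant $\sigma$, the rate is unchanged and polynomial width still suffices, but about $n^{1/(2\eta+d)}$ digits are needed. With constant $\sigma$ and only polynomial accuracy, the error is at least a negative power of $\log n$. Large noise therefore costs numerical accuracy, and at most logarithmic factors in sample size.

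**Minimax comparison.** The rate $\varepsilon_n=n^{-(\eta+1)/(2\eta+d)}$ cannot be improved, even in $W_1$ and with known support (Niles-Weed and Berthet, 2022; Divol, 2022). Table 1 compares the conditions under which it has been attained.

*Table 1. Guarantees on unknown manifolds. Regularity assumptions differ between rows.*

| Method | Rate | Noise levels | Restriction on the fitted object |
|---|---|---|---|
| Kernel estimator (Divol, 2022) | $W_p$: $\varepsilon_n$ | none | explicit local polynomial manifold |
| WGAN (Stéphanovitch et al., 2024) | $W_1$: $\widetilde O(\varepsilon_n)$ | none | smooth generator on a torus |
| Diffusion (Tang and Yang, 2024; Fu et al., 2026; Bonis et al., 2026) | $W_1$: $\widetilde O(\varepsilon_n)$ | continuum, vanishing | size or derivatives of the score |
| MAGT (Tian and Shen, 2026) | $W_2$: $\varepsilon_n$ | one, vanishing | localized smooth embedding |
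| Theorem 2 | $W_2$: $\widetilde O(\varepsilon_n)$ | one, may be constant | bounded output, pairwise penalty |

**Proof strategy.** We construct a law $\widetilde P$ that has exactly the moments of $\bar P_n$ up to degree $16k$ and is close to $P^*$ in energy. Its excess loss is negligible. A minimizer of (1) must then nearly match these moments and have no more energy than $\widetilde P$. Expanding the energy around $P^*$ leaves one linear term, given by the Coulomb potential of $P^*$. This potential is not smooth across $\mathcal M$, but a polynomial approximates its value and gradient on $\mathcal M$ to order $\varepsilon$. Moment matching removes the polynomial, and the remaining energy distance controls $W_2$.

## 4 Discussion

Single-level score matching needs neither vanishing noise nor a smooth generator to be nearly minimax. The denoising loss supplies moments, positivity of the generated law places it near the manifold, and the repulsion distributes mass along the manifold at finer scales.

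Our answer to the question of Tian and Shen has two qualifications. It concerns the modified objective (1), and it loses logarithmic factors that their localized estimator avoids. In addition, the tuning uses $d$ and $\eta$, and the exponents in the polynomial width and anchor bounds depend on $D$. We do not show that gradient training finds a near-minimizer. Theorem 3 concerns access through the loss and does not limit algorithms that inspect individual observations. Supports with boundaries or self-intersections are not covered.

## Supplementary Materials

## A Proofs for Section 3

**Notation.** Write $P=P^*$ and $s=\eta+1$, and take $k$ large. Constants $c,C$ do not depend on $A$. We write $x\lesssim y$ for $x\le(\log k)^Cy$. Condition (2) gives $\sigma\ge1/k$ and $\lambda\le k^{-A}$. Also $\Lambda(tk)\ge t\Lambda(k)$ for $t\ge1$, with the reverse inequality for $t\le1$. Let $\operatorname{dist}(x)=\operatorname{dist}(x,\mathcal M)$, and let $\Pi x$ be a Borel choice of nearest point in $\mathcal M$.

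**Geometric facts.** For $x\in\mathcal M$ and $r$ below a constant, the graph coordinates give
$$
cr^d\le P(B(x,r))\le Cr^d,\qquad
\operatorname*{avg}_{B(x,r)}\Big|\psi-\operatorname*{avg}_{B(x,r)}\psi\Big|\le Cr\operatorname*{avg}_{B(x,Cr)}|\nabla\psi|, \tag{S1}
$$
where averages are with respect to $P$. If $\mathcal M$ is connected, chaining the $L^2$ version through a bounded number of balls gives $\operatorname{Var}_P\psi\le C\int|\nabla\psi|^2dP$.

The kernel $\kappa$ is a restriction of $|\cdot|^{2-d}$ on $\mathbb R^{D+1}$, so
$$
|\nabla^l\kappa(z)|\le C^{l+1}\,l!\,(|z|+\gamma)^{2-d-l}. \tag{S2}
$$
By (S1), the potential $V=\kappa*P$ satisfies $V\le C$ and $|\nabla^2V|\le C\log k$.

**Polynomial facts.** We use three classical results (Cheney, 1966; Trefethen, 2013). The first two extend from one variable to a cube by tensor Chebyshev interpolation, at the cost of a factor $C(\log j)^D$.

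- **(P1) Jackson.** If $j\ge2l$, then $\varphi\in C^l[-2,2]$ is uniformly within $(C/j)^l\|\varphi^{(l)}\|_\infty$ of a polynomial of degree $j$, with $C$ absolute.
- **(P2) Bernstein.** Suppose $\varphi$ is analytic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-minor axis $b$. Then it is within $2Mb^{-1}(1+b)^{-j}$ on $[-1,1]$ of a polynomial of degree $j$.
- **(P3) Bernstein–Walsh.** Let $\Psi\in\mathcal V_j$ be bounded by one on $R\Omega$, with $R\in\{1,2\}$. Then $|\Psi(x+z)|\le(1+C|z|)^{Dj}$ for $x\in\frac R2\Omega$ and $z\in\mathbb C^D$.

One consequence is used twice. Suppose $\varphi$ is entire and $|\varphi(z)|\le(1+|z|)^2e^{|\operatorname{Im}z|^2/2\sigma^2}$. Under (2), for $j\in\{8k,16k\}$,
$$
\inf_{\Psi\in\mathcal V_j}\ \sup_\Omega|\varphi-\Psi|\le k^Ce^{-\Lambda(j)/4}. \tag{S3}
$$
To see this, apply (P2) with $b(1+b)=\sigma^2j$. Then $k^{-C}\le b\le k^C$, $\ b^2/2\sigma^2\le\frac j2\log(1+b)$, and $(1+b)^2\ge1+\sigma^2j$.

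**Proof roadmap.** Theorem 1 follows from Lemma S1, which bounds transport by energy, and Lemma S2, which supplies two test polynomials. Theorem 2 also uses Lemma S3, which relates the loss to moments, and Lemma S4, which constructs the comparator. Section A.7 proves Theorem 3.

### A.1 Proof of Theorem 1

Take $F$ and $\Psi$ from Lemma S2. Applying (3) to $F$ gives $\Delta(Q)\lesssim\varepsilon+\Delta(\widetilde P)$.

For any law $Q'$ on $\Omega$, integrate (S8) against an optimal $W_1$ coupling of $Q'$ and $P$. Lemma S1 then gives
$$
\Big|\int(V-\Psi)\,d(Q'-P)\Big|\lesssim\varepsilon\|Q'-P\|+\Delta(Q')^2+\varepsilon^2 .
$$
Moreover,
$$
\mathcal E(Q')=\mathcal E(P)+2\int V\,d(Q'-P)+\|Q'-P\|^2 .
$$
Apply both displays to $Q$ and to $\widetilde P$. By (3), $|\int\Psi\,d(\widetilde P-Q)|\le C\varepsilon^2$, and
$$
\|Q-P\|^2\le\|\widetilde P-P\|^2+2\int V\,d(\widetilde P-Q)+\varepsilon^2
\lesssim\{\varepsilon+\delta(\widetilde P)\}^2+\varepsilon\|Q-P\| .
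$$
Thus $\delta(Q)\lesssim\varepsilon+\delta(\widetilde P)$, and Lemma S1 concludes the proof. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Put $\mathcal J(Q)=\sigma^{-4}\mathbb E|m_Q(Y)-m_{\bar P_n}(Y)|^2$. Since $m_{\bar P_n}(Y)=\mathbb E(X\mid Y)$ and the anchors are independent of $(X,Y)$,
$$
L_{n,K}(h)=L_0+\mathbb E\,\mathcal J(Q_K),\qquad Q=P_h,
$$
where $L_0$ does not depend on $h$.

Work on the event of Lemma S4, and let $\widetilde P$ be its comparator. Partition $\Omega$ into cubes of side $k^{-C}$. By Carathéodory's theorem, the restriction of $\widetilde P$ to each cube can be replaced by at most $\dim\mathcal V_{16k}$ atoms in the closed cube without changing any integral of $\mathcal V_{16k}$. The resulting law $\widetilde P'$ has at most $k^C$ atoms. Since $\kappa$ is $k^C$-Lipschitz, a fine enough partition gives $\mathcal E(\widetilde P')\le\mathcal E(\widetilde P)+\varepsilon^2/2$.

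By Assumption 2, some $h_0\in\mathcal H$ has $W_1(P_{h_0},\widetilde P')\le\lambda$. Compare $\widehat h$ with $h_0$ and use Lemma S3(a). With $Q=P_{\widehat h}$,
$$
\mathbb E\,\mathcal J(Q_K)+\lambda\mathcal E(Q)\le k^C\lambda^2+\lambda\{\mathcal E(\widetilde P)+\varepsilon^2/2\}.
$$
Both terms on the left are nonnegative. For $A$ large we obtain
$$
\mathcal E(Q)\le\mathcal E(\widetilde P)+\varepsilon^2,\qquad \mathbb E\,\mathcal J(Q_K)\le k^C\lambda .
$$
Apply Lemma S3(b) with $j=c_0k$ and $c_0=1/(8C_1)$. For $\Psi\in\mathcal V_{c_0k}$ bounded by one on $2\Omega$,
$$
\Big|\int\Psi\,d(Q-\widetilde P)\Big|=\Big|\int\Psi\,d(Q-\bar P_n)\Big|\le k^C\lambda^{1/8}\le\varepsilon^2 .
$$
So (3) holds, and Theorem 1 applies with $\delta(\widetilde P)\lesssim\varepsilon$. The bound in expectation follows because $\Omega$ is bounded.

For Corollary 1, $\widetilde P$ is feasible, so every solution satisfies (3) with $c_0=1$. To discretize, restrict $Q$ to a grid of mesh $k^{-C}$. Impose the constraints on the Legendre basis of $\mathcal V_k$, orthonormal in $L^2(\nu)$, with tolerance $\varepsilon^2(k+1)^{-D}$. The rounding of $\widetilde P$ to the grid is feasible and has energy at most $\mathcal E(\widetilde P)+\varepsilon^2$. Hence (3) holds again. ∎

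### A.3 Energy and Wasserstein distance

**Lemma S1.** Every law $Q$ on $\Omega$ satisfies $W_1(Q,P)\lesssim\delta(Q)+\varepsilon$. If $\mathcal M$ is connected, the same holds for $W_2$.

*Proof.* **A Sobolev bound.** We have $\kappa(z)=c\int_0^\infty t^{-d/2}e^{-(|z|^2+\gamma^2)/2t}\,dt$. With $\alpha=1+(D-d)/2$, the Fourier transform gives
$$
\mathcal E(\mu)=c\int|\widehat\mu(\xi)|^2\int_0^\infty t^{\alpha-1}e^{-t|\xi|^2/2-\gamma^2/2t}\,dt\,d\xi
\ \ge\ c\int|\widehat\mu(\xi)|^2\,|\xi|^{-2\alpha}e^{-\gamma^2|\xi|^2/2}\,d\xi .
$$
For the inequality, restrict to $t\ge\gamma^2$ and shift $t$ by $\gamma^2$. Convolving a test function $\varphi\in C_c^\infty$ with $\mathcal N(0,\gamma^2I_D/2)$ therefore shows that
$$
\Big|\int\varphi\,d(Q-P)\Big|\le C\|\varphi\|_{\dot H^\alpha}\|Q-P\|+C\gamma\operatorname{Lip}(\varphi). \tag{S4}
$$

**Multiscale extension.** Let $\psi\in C^1(\mathbb R^D)$ satisfy $|\nabla\psi|\le C$ on $\Omega$ and $\int\psi\,dP=0$. Put $t_j=2^{-j}t_0$ for a small constant $t_0$, and let $J\le C\log k$ be the first index with $t_J\le\gamma$.

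For each $j$, take a maximal $t_j$-separated set $\{x_{ji}\}$ in $\mathcal M$. Choose smooth $\chi_{ji}\ge0$, supported in $B(x_{ji},2t_j)$, that sum over $i$ to one on $\mathcal M$ and satisfy $|\nabla^l\chi_{ji}|\le C_lt_j^{-l}$. Let $\psi_{ji}$ be the $P$-average of $\psi$ over that ball, and define
$$
\varphi_0=\sum_i\psi_{0i}\chi_{0i},\qquad
\varphi_j=\sum_{i,i'}(\psi_{ji}-\psi_{j-1,i'})\,\chi_{ji}\,\chi_{j-1,i'}\quad(1\le j\le J).
$$
On $\mathcal M$ the sum telescopes, so $|\psi-\sum_j\varphi_j|\le C\gamma$ there.

Let $G_0=\|\psi\|_{L^2(P)}$. For $j\ge1$, let $G_j(x)$ be the average of $|\nabla\psi|$ over $B(x,Ct_j)$. Jensen's inequality and (S1) give $\|G_j\|_{L^2(P)}\le C\|\nabla\psi\|_{L^2(P)}$ for $j\ge1$. By (S1), for $l\le\lceil\alpha\rceil$,
$$
|\nabla^l\varphi_j(y)|\le Ct_j^{1-l}G_j(x)\qquad\text{if }x\in\mathcal M,\ |y-x|\le4t_j. \tag{S5}
$$
Also $\varphi_j(y)=0$ if $\operatorname{dist}(y)>2t_j$. Square (S5), average over $x\in B(y,4t_j)$, and integrate in $y$. This gives $\|\nabla^l\varphi_j\|_{L^2(\mathbb R^D)}\le Ct_j^{\alpha-l}\|G_j\|_{L^2(P)}$. Interpolating between $l=0$ and $l=\lceil\alpha\rceil$ yields $\|\varphi_j\|_{\dot H^\alpha}\le C\|G_j\|_{L^2(P)}$.

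Furthermore, $|\varphi_j(y)-\varphi_j(\Pi y)|\le C\operatorname{dist}(y)\,G_j(\Pi y)$. This follows from (S5) with $l=1$ if $\operatorname{dist}(y)\le4t_j$, and with $l=0$ otherwise. Combining these bounds with (S4),
$$
\int\psi\,d(Q-P)\le\int|\psi-\psi\circ\Pi|\,dQ
+C\sum_{j=0}^J\Big\{\|G_j\|_{L^2(P)}\|Q-P\|+\|G_j\circ\Pi\|_{L^2(Q)}\,\Delta(Q)+\gamma\Big\}. \tag{S6}
$$
For $1$-Lipschitz $\psi$, all $G_j$ are bounded by $C$. This proves the $W_1$ bound.

**A test function for $W_2$.** We regularize the Kantorovich potential in the manner of Lasry and Lions (1986). Related $C^{1,1}$ potentials appear in Bołbotowski and Bouchitté (2024).

Let $(x,y)$ be an optimal coupling of $P$ and $Q$, and put $W=W_2(P,Q)$. There is a lower semicontinuous convex $\phi$ with $y\in\partial\phi(x)$ almost surely (Villani, 2003, Theorem 2.12). Let $\Gamma$ be the convex conjugate of $\phi+|\cdot|^2/2$. Then $\Gamma$ is convex, $\nabla\Gamma$ is $1$-Lipschitz, and $\nabla\Gamma(x+y)=x$.

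Let $\psi(z)=|z|^2-\Gamma(2z)$, centered under $P$. Its gradient is $2$-Lipschitz and equals $y-x$ at $(x+y)/2$. Hence
$$
\psi(y)-\psi(x)\ge\tfrac12|y-x|^2,\qquad |\nabla\psi(x)|\vee|\nabla\psi(y)|\le2|y-x| .
$$
The left side of (S6) is thus at least $W^2/2$. Since $\operatorname{dist}(y)\le|y-x|$, the first term on the right is at most $3W\Delta(Q)$. Also $\|G_j\|_{L^2(P)}\le CW$, where connectedness is used for $j=0$.

For $j\ge1$, let $G_j'$ be defined like $G_j$ with the radius enlarged by $2t_j$. Note that $|\Pi y-x|\le2|y-x|$. If $|y-x|\le t_j$, then $G_j(\Pi y)\le CG_j'(x)$. Otherwise the Lipschitz bound on $\nabla\psi$ gives $G_j(\Pi y)\le C|y-x|$. So $\|G_j\circ\Pi\|_{L^2(Q)}\le CW$, and (S6) becomes $W^2\lesssim W\delta(Q)+\varepsilon^2$. ∎

### A.4 Polynomial tests for the support and the potential

**Lemma S2.** There are $F,\Psi\in\mathcal V_{c_0k}$, bounded by $C$ on $2\Omega$, and $\varepsilon'\lesssim\varepsilon$, such that for $x\in\Omega$ and $x'\in\mathcal M$,
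$$
c\operatorname{dist}(x)^2-\varepsilon'^2\le F(x)\le C\operatorname{dist}(x)^2+\varepsilon'^2, \tag{S7}
$$
$$
|(V-\Psi)(x)-(V-\Psi)(x')|\lesssim\varepsilon|x-x'|+\operatorname{dist}(x)^2+\varepsilon^2. \tag{S8}
$$

*Proof.* Put $\rho=(\log k)^3/k$, so that $\rho^s\lesssim\varepsilon$. Call a function *tame* if, for all $l$, its derivatives of order $l$ are bounded on $2\Omega$ by $k^C(C/\rho)^l(l!)^2$. By (P1) with $l=\lceil\log k\rceil$, a tame function is within $k^C(C/\log k)^l\le\varepsilon^2$ of $\mathcal V_{c_0k}$ on $2\Omega$. It therefore suffices to construct bounded tame functions $F$ and $\Psi$.

Choose $\chi\ge0$, supported in $\Omega$, with $\sum_{i\in\mathbb Z^D}\chi(\cdot-i)=1$ and $|\nabla^l\chi|\le C^{l+1}(l!)^2$. Put $\chi_i=\chi(\cdot/\rho-i)$. Let $I$ be the set of $i$ for which the cube $\rho(i+\Omega)$ meets $\{\operatorname{dist}\le2\rho\}$.

For $i\in I$, use the coordinates $x=(u,v)$ of Assumption 1 at a point of $\mathcal M$ within $2\rho$ of that cube. Let $T_i$ and $f_i$ be the Taylor polynomials of $g$ and $f$ at the origin. For $|u|\le C\rho$ we have $|g-T_i|\le C\rho^s$ and $|f-f_i|\le C\rho^{s-1}$. On the cube, $|v-g(u)|\asymp\operatorname{dist}(x)$.

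**The support.** The function
$$
F=\sum_{i\in I}\chi_i\,|v-T_i(u)|^2+\sum_{i\notin I}\chi_i\operatorname{dist}(\rho i)^2
$$
is tame and satisfies (S7).

**Splitting the potential.** Take a cutoff $0\le\vartheta\le1$ with the same derivative bounds as $\chi$, equal to one on $B(0,1)$ and supported in $B(0,2)$. Put $\kappa_0=\kappa\,\vartheta(\cdot/\rho)$ and $V_0=\kappa_0*P$. By (S2), $V-V_0$ is tame and bounded.

Fix $i\in I$, and replace the law by its local polynomial model:
$$
V_i(u,v)=\int_{\mathbb R^d}\kappa_0\big(u-w,\ v-T_i(w)\big)f_i(w)\,dw .
$$
By (S2), the integral over $w\in\mathbb R^d$ of $\sup_z|\nabla^l\kappa_0(w,z)|$ is at most $C\rho^2$, $C\rho$ and $C\log k$ for $l=0,1,2$, respectively. Therefore $|\nabla^2V_i|\le C\log k$ for $|u|\le C\rho$. On the cube,
$$
|V_0-V_i|+\rho\,|\nabla(V_0-V_i)|\le C\rho^{s+1}\log k .
$$

**The model is smooth along its support.** Put
$$
H(u,z)=V_i(u,T_i(u)+z)=\int\kappa_0\big(-w,\ T_i(u)-T_i(u+w)+z\big)f_i(u+w)\,dw .
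$$
Every $u$-derivative of $T_i(u)-T_i(u+w)$ is $O(|w|)$. This cancels the factor $|w|^{-1}$ produced by each derivative of $\kappa_0$. Hence the $u$-derivatives of $H(u,0)$ and $\nabla_zH(u,0)$, of any fixed order, are $O(\rho^2)$ and $O(\rho)$.

Let $H_0$ and $H_1$ be the Taylor polynomials of degree $\lceil s\rceil$ of these two functions, and put $E=H-H_0(u)-H_1(u)\cdot z$. For $|u|\le C\rho$ and $z=0$, we have $|E|+\rho|\nabla E|\le C\rho^{s+1}$. Since $|\nabla^2E|\le C\log k$, it follows that $|E|+\rho|\nabla E|\lesssim\rho(\varepsilon+|z|)$ for $|z|\le C\rho$.

Now set $\Psi_i(u,v)=H_0(u)+H_1(u)\cdot(v-T_i(u))$. This polynomial has bounded degree and coefficients, and on the cube
$$
|V_0-\Psi_i|+\rho\,|\nabla(V_0-\Psi_i)|\lesssim\rho\,\{\varepsilon+\operatorname{dist}(x)\}.
$$

**Gluing.** The function $\Psi=V-V_0+\sum_{i\in I}\chi_i\Psi_i$ is tame and bounded. Since $V_0$ vanishes where $\operatorname{dist}>2\rho$, the remainder is $R=V-\Psi=\sum_{i\in I}\chi_i(V_0-\Psi_i)$. Thus $|R|+|\nabla R|\lesssim\varepsilon+\operatorname{dist}$ everywhere.

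Integrating along a segment gives $|R(x)-R(\Pi x)|\lesssim\varepsilon\operatorname{dist}(x)+\operatorname{dist}(x)^2$. Also $|R(\Pi x)-R(x')|\lesssim\varepsilon|\Pi x-x'|$. For nearby points this follows by integrating along the graph. For points at distance at least a constant, use $|R|\lesssim\varepsilon$ on $\mathcal M$. Since $\operatorname{dist}(x)\le|x-x'|$ and $|\Pi x-x'|\le2|x-x'|$, we obtain (S8). ∎

### A.5 The single-level loss and moments

**Lemma S3.** Assume (2). Let $Q$ be any law on $\Omega$ and let $1\le K\le\infty$.

(a) If a law $P'$ on $\Omega$ agrees with $\bar P_n$ on $\mathcal V_{16k}$, then
$$
\mathbb E\,\mathcal J(Q_K)\le k^C\{W_1(Q,P')^2+\lambda^2+1/K\}.
$$

(b) There is $C_1\ge1$ such that every $\Psi\in\mathcal V_j$ bounded by one on $2\Omega$ satisfies
$$
\Big|\int\Psi\,d(Q-\bar P_n)\Big|\le k^Ce^{C_1\Lambda(j)}\{\mathbb E\,\mathcal J(Q_K)\}^{1/4}.
$$

*Proof.* Put $\beta=\beta(y)=\operatorname{dist}(y,\Omega)/\sigma$, so that $\beta(Y)\le|Z|$. We have $w_y\ge e^{-3/2}$ within distance $\min(1,\sigma)/(1+\beta)$ of the point of $\Omega$ nearest to $y$. Since $\bar P_n\ge\gamma\nu$,
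$$
\int w_y\,d\bar P_n\ge k^{-C}(1+\beta)^{-D}. \tag{S9}
$$

(a) For any law $Q'$ on $\Omega$, the identity $\int(z-m_{Q'}(y))\,w_y\,dQ'=0$ gives
$$
m_{\bar P_n}(y)-m_{Q'}(y)=\frac{\int(z-m_{Q'}(y))\,w_y\,d(\bar P_n-Q')}{\int w_y\,d\bar P_n}.
$$
With $z_0=1$, it follows that
$$
|m_{\bar P_n}(y)-m_{Q_K}(y)|\le k^C(1+\beta)^D\sum_{i=0}^D\Big|\int z_iw_y\,d(Q_K-\bar P_n)\Big| .
$$
Split $Q_K-\bar P_n$ into three parts.

- The part $Q_K-Q$ contributes mean square at most $1/K$ to each integral.
- The part $Q-P'$ contributes at most $k^C(1+\beta)W_1(Q,P')$, by the Lipschitz bound for $z_iw_y$ on $\Omega$.
- For $P'-\bar P_n$, apply (S3) with $j=16k$ to $e^{-\beta^2/2}z_iw_y$. The contribution is at most $2\min\{1,k^Ce^{\beta^2/2}\lambda^4\}\le k^Ce^{\beta^2/8}\lambda$.

Square and integrate, using $\mathbb E(1+|Z|)^{2D+2}e^{|Z|^2/4}<\infty$.

(b) By Jensen's inequality it suffices to treat $K=\infty$. Let $q$ and $\bar p$ be the densities of $Q$ and $\bar P_n$ after smoothing at level $\sigma$, and put $\varrho=q/\bar p$. By (S9), $\varrho\le k^C(1+\beta)^D$. Also $\nabla\log\varrho=(m_Q-m_{\bar P_n})/\sigma^2$ is bounded by $k^C$.

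The law $\nu*\mathcal N(0,\sigma^2I_D)$ has Poincaré constant at most $4/\pi^2+\sigma^2$. Since $\gamma\nu\le\bar P_n\le k^C\nu$, the Poincaré constant of $\bar p$ is at most $k^C$. By Cauchy–Schwarz,
$$
\int(\varrho-1)^2\,\bar p\le k^C\int\varrho^2\,|\nabla\log\varrho|^2\,\bar p\le k^C\mathcal J(Q)^{1/2}.
$$

Let $Z'$ be an independent copy of $Z$, and put $G=Z+iZ'$ and $\Psi^\sharp(y)=\mathbb E\Psi(y+i\sigma Z')$. Rotation invariance of each coordinate of $G$ gives $\mathbb E\Psi^\sharp(x+\sigma Z)=\Psi(x)$. Hence
$$
\int\Psi\,d(Q-\bar P_n)=\int\Psi^\sharp\,(\varrho-1)\,\bar p .
$$
By (P3), with $N=2Dj$,
$$
\int|\Psi^\sharp|^2\,\bar p\le\mathbb E(1+C\sigma|G|)^N\le C\sup_{t\ge0}(1+C\sigma t)^Ne^{-t^2/4}.
$$
The maximizer satisfies $t\le2CN\sigma$, so the supremum is at most $(1+2C^2N\sigma^2)^N\le e^{2C_1\Lambda(j)}$. Cauchy–Schwarz finishes the proof. ∎

### A.6 A comparator with the empirical moments

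The construction starts from a higher-order kernel estimator on the true manifold, in the spirit of Divol (2022). It is used only in the analysis.

**Lemma S4.** Let $n\ge k^{2\eta+d}$. With probability at least $1-\varepsilon^2$, there is a law $\widetilde P$ on $\Omega$ that agrees with $\bar P_n$ on $\mathcal V_{16k}$ and satisfies $\delta(\widetilde P)\lesssim\varepsilon$.

*Proof.* **Spreading one observation.** Let $N=\lceil C_2\log k\rceil$. Let $\omega$ be the tensor Legendre kernel on $[-1,1]^d$ with $\int\omega p=p(0)$ for all polynomials $p$ of degree at most $N$. It satisfies $|\omega|\le(N+1)^{2d}\lesssim1$.

Let $\Theta'$ be a signed measure supported in $B(0,a/4)$ that has the same moments as $\Theta$ up to a fixed order $N_0$. We take a fixed smooth bump times a polynomial, rescaled by $a$.

For $x\in\mathcal M$, let $S_x(u)=(u,T(u))$ in the coordinates at $x$, where $T$ is the Taylor polynomial of $g$. Translating a finite family of charts makes this choice measurable in $x$. Let $\mu_x^0$ be the image of $\omega(u)\,du$ under $u\mapsto S_x(u/k)$, and put $\mu_x=\mu^0_x*\Theta'$. This signed measure has total mass one.

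Let $\Psi\in\mathcal V_{16k}$ be bounded by one on $\Omega$. By (P3), $\Psi$ is bounded by a constant on the complex ball of radius $C/k$ around $x$. For $|z|\le Ca$ and $u\in[-1,1]^d$, the function $t\mapsto\Psi(S_x(tu/k)+z)$ is therefore bounded on $|t|\le2$. Its Taylor polynomial of order $N$, evaluated at $t=1$, has error $C2^{-N}$ and has degree at most $N$ in $u$. Similarly, the Taylor expansion of $\Psi(x+z)$ to order $N_0$ has error $C(Cka)^{N_0+1}$, where $ka=k^{-\eta}\log k$. For $C_2$ and $N_0$ large enough, we conclude that
$$
\Big|\int\Psi\,d(\mu_x-\delta_x*\Theta)\Big|\le\gamma\,k^{-2D-1}. \tag{S10}
$$

**Positivity.** The measure $\mu_x$ is supported within $C/k$ of $x$, and within $a/4+Ck^{-s}\le a/2$ of $\mathcal M$. Its density is $k^C$-Lipschitz and satisfies $|\mu_x(y)|\lesssim(ka)^da^{-D}$.

Put $\mu=\int\mu_x\,d(P_n-P)(x)$. For fixed $y$, the variable $\mu_{X_1}(y)$ is nonzero with probability at most $Ck^{-d}$. Apply Bernstein's inequality and a union bound over a grid of mesh $k^{-C}$. With probability at least $1-\varepsilon^2/2$,
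$$
\sup_y|\mu(y)|\lesssim a^{d-D}\{(k^d/n)^{1/2}+k^d/n+k^{-\eta}\}\lesssim a^{d-D}k^{-\eta}.
$$
By (S1), $P*\Theta$ has density at least $ca^{d-D}$ on $\{\operatorname{dist}\le a/2\}$. Hence $P_1=P*\Theta+\mu$ is a probability law, supported within $\sqrt D\,a$ of $\mathcal M$.

**Exact moments.** Let $(e_l)$ be the Legendre basis of $\mathcal V_{16k}$, orthonormal in $L^2(\nu)$. It has at most $(Ck)^D$ elements, each bounded by $(Ck)^{D/2}$ on $\Omega$. By (S10), the polynomial $r=\sum_le_l\int e_l\,d(P_n*\Theta-P_1)$ satisfies $|r|\le\gamma$ on $\Omega$. Therefore
$$
\widetilde P=(1-\gamma)(P_1+r\nu)+\gamma\nu
$$
is nonnegative and agrees with $\bar P_n$ on $\mathcal V_{16k}$. In particular it is a probability law, and $\Delta(\widetilde P)^2\le C(a^2+\gamma)$.

**Energy.** Since $\kappa>0$ and $\|P\|,\|\nu\|\le C$,
$$
\|\widetilde P-P\|\le\|P*\Theta-P\|+\|\mu\|+C\gamma .
$$
For a translation by $z$,
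$$
\|P*\delta_z-P\|^2=\int\{2V(x)-V(x+z)-V(x-z)\}\,dP(x)\le C|z|^2\log k,
$$
so $\|P*\Theta-P\|\lesssim\varepsilon$. Next,
$$
\|\mu_x\|^2\le C\|\mu^0_x\|^2\lesssim\iint_{[-1,1]^{2d}}(|u-u'|/k)^{2-d}\,du\,du'\le Ck^{d-2}.
$$
The measure $\mu$ is a centered average of $n$ independent vectors in a Hilbert space. Its second moment and the bounded differences inequality give $\|\mu\|\lesssim k^{d/2-1}n^{-1/2}\le\varepsilon$, with probability at least $1-\varepsilon^2/2$. ∎

### A.7 Proof of Theorem 3

**Upper bound.** Tune the method at resolution $k'=\lfloor k/3\rfloor$ with $K=\infty$. Output a $\zeta$-minimizer of $\widetilde L+e^{-\Lambda(k')}\mathcal E$ over all transports. Since $\Lambda(k)/16\le\Lambda(k')\le\Lambda(k)/3$, condition (2) holds for $k'$ with the constant of Theorem 2. The output is a $3\zeta$-minimizer of (1), and $3\zeta\le\zeta^{2/3}\le e^{-2\Lambda(k')}$. Theorem 2 applies.

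**Reduction to Fourier sums.** The torus $\mathbb T^d$ embeds smoothly in $\mathbb R^{d+1}$. By $C^1$ approximation, there is an embedding $\iota:\mathbb T^d\to\frac12\Omega$ whose coordinates are trigonometric polynomials. For $B$ and $1/r_0$ large, $\iota_\#(f\,du)$ satisfies Assumption 1 for every density with $\|f-1\|_{C^\eta}\le\frac12$. Write $X_i=\iota(T_i)$.

We have $L_{n,K}(h)=\int\ell_h\,d\bar P_n$, where
$$
\ell_h(x)=\sigma^{-4}\int\mathbb E\,|m_{Q_K}(y)-x|^2\,\phi_\sigma(y-x)\,dy
$$
and $\phi_\sigma$ is the Gaussian density. Since $m_{Q_K}\in\Omega$, this extends to an entire function bounded by $C\sigma^{-4}(1+|x|)^2e^{|\operatorname{Im}x|^2/2\sigma^2}$. By (S3), replacing $\ell_h$ with its Chebyshev interpolant in $\mathcal V_{8k}$ changes the loss by at most $k^C\zeta^2\le\zeta$, uniformly in $h$. Give the rule this $\widetilde L$.

Let $\Xi=\{\xi\in\mathbb Z^d:0<|\xi|_\infty\le R\}$ for a suitable integer $R\le Ck$, and put $N=|\Xi|\le Ck^d$. Let $\Phi(u)\in\mathbb R^N$ list $\cos(2\pi\xi\cdot u)$ and $\sin(2\pi\xi\cdot u)$, once for each pair $\pm\xi$. Convolution with $\Theta$ preserves $\mathcal V_{8k}$. Hence $\widetilde L$ depends on the sample only through
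$$
S=\sum_{i=1}^n\Phi(T_i).
$$

**An entropy bound.** Let $S'=\sum_{i=1}^N\Phi(T_i)$, with the $T_i$ independent and uniform. We claim that its differential entropy satisfies
$$
\operatorname{Ent}(S')\ge-CN\log k. \tag{S11}
$$

Put $v=(1,2R+1,\dots,(2R+1)^{d-1})$, so that $\xi\cdot v$ is a nonzero integer for each $\xi\in\Xi$. Write $T_i=T_i'+t_iv$, with $T'_i$ uniform on $\mathbb T^d$ and $t$ independent and uniform on $[0,1)^N$. Given $T'$, the map $t\mapsto S'$ has absolute Jacobian
$$
\mathcal D=2^{-N/2}\prod_{\xi\in\Xi}|2\pi\,\xi\cdot v|\ \cdot\ \Big|\det\big(e^{2\pi i\,\xi\cdot T_j}\big)_{\xi,j}\Big| .
$$
The determinant is a nonzero Laurent polynomial with integer coefficients, evaluated at a uniform point of a torus. The mean of its log-modulus is its logarithmic Mahler measure. This is nonnegative, by Jensen's formula applied one variable at a time. Thus $\mathcal D>0$ almost surely and $\mathbb E\log\mathcal D\ge0$.

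In the variables $e^{2\pi it_j}$, the equation $S'=y$ becomes, after clearing denominators, a system of $N$ polynomial equations of degree at most $k^C$. By Bézout's theorem, it has at most $k^{CN}$ solutions with $\mathcal D\ne0$. Let $p$ be the density of $S'$ given $T'$. The area formula gives $\mathbb E\{p(S')\,\mathcal D\mid T'\}\le k^{CN}$. By Jensen's inequality, $\mathbb E\log p(S')\le CN\log k$. Since conditioning reduces entropy, (S11) follows.

**Testing.** Take a nonzero smooth $\varphi$ supported in $(0,1)^d$ with $\int\varphi=0$. For an integer $l$ and uniform signs $\theta\in\{\pm1\}^{l^d}$, put
$$
f_\theta(u)=1+c\,l^{-\eta}\sum_i\theta_i\,\varphi(lu-i),\qquad P_\theta=\iota_\#(f_\theta\,du).
$$
These laws satisfy Assumption 1 for small $c$. The map $\iota$ is bi-Lipschitz, so testing against $l^{-1}\sum_i(\theta_i-\theta_i')\varphi(lu-i)$ gives
$$
W_1(P_\theta,P_{\theta'})\ge c\,l^{-s-d}\,d_H(\theta,\theta'), \tag{S12}
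$$
where $d_H$ is Hamming distance.

Since $f_\theta\ge\frac12$, each $T_i$ can be generated by a fair coin that selects either the uniform law or the density $2f_\theta-1$. The coins are independent of $\theta$. As $N\le n/2$, at least $N$ coins select the uniform law with probability at least $\frac12$.

Condition on any such outcome of the coins. Then $S$ is the sum of a copy of $S'$ and a remainder, and that copy is independent of $\theta$ and the remainder. Also $S\in[-n,n]^N$. By (S11),
$$
\sum_iI(\theta_i;S)\le I(\theta;S)\le N\log(2n)-\operatorname{Ent}(S')\le Ck^d\log n .
$$
Choose $l=\lceil C'k(\log n)^{1/d}\rceil$ so that the right side is at most $l^d/10$. Fano's inequality for each sign and concavity of the binary entropy give $\mathbb E\,d_H(\widehat\theta,\theta)\ge c\,l^d$ for every $\widehat\theta$ based on $S$.

Finally, let $P_{\widehat\theta}$ be the member of the family nearest in $W_1$ to the output of the rule. By (S12) and the triangle inequality, the expected $W_1$ error of the rule is at least $c\,l^{-s}\ge c\,k^{-s}(\log n)^{-s/d}$. ∎
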